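# A Short Proof of the Gain Bounds for Ultra Local Nonlinear Unknown Input Observers, with a Corrected ISS Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the guarantees for the fault estimator of Ghanipoor, Murguia, Mohajerin Esfahani, and van de Wouw. The setting is theirs: a globally Lipschitz nonlinearity and a fault with a bounded, continuous $r$-th derivative. We insert one explicit vector in both matrix inequalities of their design program and integrate. At every feasible point, this gives their $\mathcal L_2$-gain bound. It also gives their input-to-state stability (ISS) constant as a Lyapunov gain, that is, as a threshold beyond which the Lyapunov function decreases. As a bound on the ISS-gain of trajectories, that constant is incorrect: we exhibit a linear system for which it fails at every optimizer. We prove the trajectory bound with an additional factor $\sqrt\kappa$, where $\kappa$ is the condition number of the Lyapunov matrix, and show that this factor is sharp for all sufficiently large $\kappa$.

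## I. INTRODUCTION

A fault estimate is useful for maintenance decisions only if its error can be bounded. In [1], the fault is modeled by a chain of $r$ integrators, an unknown input observer is built for the augmented Lipschitz system, and the observer gains are obtained from a semidefinite program. The main result, [1, Thm. 1], makes two claims about an optimizer. The ISS-gain from $f^{(r)}$ to the estimation error is at most $\gamma_0:=2\|P(I+EC_a)D_a\|/\epsilon$, and the $\mathcal L_2$-gain to the fault estimation error is at most $\sqrt{2\rho}$.

The authors of [1] first bound the derivative of a Lyapunov function by a Riccati-type expression. They then apply an ISS Lyapunov theorem [2, Thm. 4.19] for the first claim and a Hamilton–Jacobi criterion [2, Thm. 5.5] for the second. Schur complements connect each condition to a Linear Matrix Inequality (LMI). The same ISS argument appears in [3] for linear filters. The ISS proposition of the journal version [4] asserts stability without a value for the gain.

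The closest proofs come from work on incremental quadratic constraints. In [5, Lemmas 6 and 7] and [6, Prop. 2], a matrix inequality is evaluated at the stacked state or error, nonlinearity increment, and disturbance. This is the elementary direction of the S-procedure [7], and it produces a dissipation inequality in the sense of [8]. Those matrix inequalities are quadratic in the gain that acts inside the nonlinearity, and [6, Thm. 1] reaches the convex form through a change of variables and Schur complements.

We borrow this evaluation idea and apply it directly to the convex constraints of [1], by giving the test vector one more block. A single identity then serves both claims. The proof needs no Riccati inequality, Schur complement, ISS Lyapunov theorem, or Hamilton–Jacobi criterion.

We remark that our statement differs from [1, Thm. 1] in one respect. The computation in [1] shows that $\gamma_0$ is a Lyapunov gain, and we recover this exactly. Passing to trajectories by [2, Thm. 4.19] introduces the familiar factor $\sqrt{\kappa(P)}$, which [1] omits and we retain. Section IV shows that the claim is false without it. That section and the Appendix serve only to justify the correction. The proof of the theorem is entirely in Section III.

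**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|w\|_\infty:=\sup_t\|w(t)\|$, and $\mathrm{col}[\cdot]$ for stacking. For $P\succ0$, $\kappa(P):=\lambda_{\max}(P)/\lambda_{\min}(P)$. A star marks a block determined by symmetry.

## II. PROBLEM FORMULATION

The plant studied in [1] is
$$
\dot x=Ax+Bu+Sg(Vx,u)+F_xf,\qquad y=Cx+F_yf, \tag{1}
$$
with state $x\in\mathbb R^n$, output $y\in\mathbb R^m$, known piecewise continuous input $u$, and unknown fault $f\in\mathbb R^{n_f}$.

**Assumption 1 (Globally Lipschitz Nonlinearity).** *The map $g$ is continuous and, for some $\alpha>0$, satisfies $\|g(a,u)-g(a',u)\|\le\alpha\|a-a'\|$ for all $a,a',u$.*

**Assumption 2 ($\mathcal C^r$ Fault Vector).** *The fault is of class $\mathcal C^r$, and $w:=f^{(r)}$ is bounded.*

### A. Augmented Dynamics

The vector $x_a:=\mathrm{col}[x,f,\dots,f^{(r-1)}]$ obeys
$$
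\dot x_a=A_ax_a+B_au+S_ag(V_ax_a,u)+D_aw,\qquad y=C_ax_a,\qquad f=\bar Cx_a .
$$
Here $A_ax_a:=\mathrm{col}[Ax+F_xf,\dot f,\dots,f^{(r-1)},0]$, and
$$
\begin{aligned}
&B_a:=\mathrm{col}[B,0],&&S_a:=\mathrm{col}[S,0],&&D_a:=\mathrm{col}[0,I_{n_f}],\\
&V_a:=[V\ \ 0],&&C_a:=[C\ \ F_y\ \ 0],&&\bar C:=[0\ \ I_{n_f}\ \ 0].
\end{aligned}
$$

### B. Joint State-Fault Nonlinear Observer

Given gains $(E,K,J)$, set $M:=I+EC_a$, $N:=MA_a-KC_a$, and $L:=K(I+C_aE)-MA_aE$. The observer of [1] is
$$
\dot z=Nz+MB_au+Ly+MS_a\,g\big(V_a\hat x_a+J(y-C_a\hat x_a),u\big),\qquad \hat x_a=z-Ey. \tag{2}
$$
Since $NM+LC_a=MA_a$, the error $e:=\hat x_a-x_a=z-Mx_a$ satisfies
$$
\dot e=Ne+MS_a\,\delta g-MD_aw,\qquad \|\delta g\|\le\alpha\|(V_a-JC_a)e\|, \tag{3}
$$
where $\delta g:=g(V_ax_a+(V_a-JC_a)e,u)-g(V_ax_a,u)$. These differential equations are globally Lipschitz in their states, so their solutions exist for all $t\ge0$.

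**Problem 1 (Gain Bounds).** *Under Assumptions 1 and 2, and for the gains produced by the design program of [1], bound the ISS-gain from $w$ to $e$ and the $\mathcal L_2$-gain from $w$ to $\bar Ce$.*

## III. SOLUTION TO PROBLEM 1

### A. ISS and $\mathcal L_2$ Performance Criteria

**Definition 1 (ISS-gain and Lyapunov Gain).** *System (3) is ISS with gain $\gamma$ of class $\mathcal K$ if, for some $\beta$ of class $\mathcal{KL}$, all solutions satisfy*
$$
\|e(t)\|\le\beta(\|e(t_0)\|,t-t_0)+\gamma(\|w\|_\infty),\qquad t\ge t_0. \tag{4}
$$
*Its ISS-gain is at most $c$ if (4) holds with $\gamma(s)=cs$. A positive definite function $W(e)$ has Lyapunov gain at most $c$ if $\dot W<0$ whenever $\|e\|>c\|w\|$.*

**Definition 2 ($\mathcal L_2$-gain).** *The $\mathcal L_2$-gain from $w$ to $\bar Ce$ is at most $c$ if $e(0)=0$ implies $\int_0^T\|\bar Ce\|^2dt\le c^2\int_0^T\|w\|^2dt$ for all $T\ge0$ and all $w$.*

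### B. Optimal Fault Estimator

Fix $\epsilon>0$. The design program of [1] minimizes $\rho$ over $P\succ0$, $R$, $Q$, $J$, and $\rho\ge0$, subject to
$$
\begin{bmatrix}X+\epsilon I&X_{12}\\ *&-I\end{bmatrix}\preceq0,\qquad
\begin{bmatrix}X+\frac12\bar C^T\bar C&HD_a&X_{12}\\ *&-\rho I&0\\ *&*&-I\end{bmatrix}\preceq0, \tag{5}
$$
where $H:=P+RC_a$ and
$$
\begin{aligned}
X&:=(HA_a-QC_a)+(HA_a-QC_a)^T+\alpha\big(V_a^TV_a-V_a^TJC_a-C_a^TJ^TV_a\big),\\
X_{12}&:=\sqrt\alpha\,\begin{bmatrix}HS_a&C_a^TJ^T\end{bmatrix}.
\end{aligned}
$$
The observer uses $E=P^{-1}R$ and $K=P^{-1}Q$, so that $H=PM$ and $HA_a-QC_a=PN$.

**Theorem 1 (Gain Bounds).** *Let Assumptions 1 and 2 hold, and take any feasible point of the program, in particular any optimizer. Put $W(e):=e^TPe$ and $\gamma_0:=2\|P(I+EC_a)D_a\|/\epsilon$. Then:*

1. *The function $W$ has Lyapunov gain at most $\gamma_0$, and the ISS-gain from $w$ to $e$ is at most $\sqrt{\kappa(P)}\,\gamma_0$.*
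2. *The $\mathcal L_2$-gain from $w$ to $\bar Ce$ is at most $\sqrt{2\rho}$.*

***Proof:*** Let $v:=\mathrm{col}[\delta g/\sqrt\alpha,\ \sqrt\alpha\,JC_ae]$. Expanding, and then using both parts of (3), we have
$$
\begin{aligned}
e^TXe+2e^TX_{12}v-\|v\|^2
&=2e^TP(Ne+MS_a\delta g)+\alpha\|(V_a-JC_a)e\|^2-\|\delta g\|^2/\alpha\\
&\ge\dot W+2e^THD_aw .
\end{aligned}\tag{6}
$$
Evaluate the two quadratic forms in (5) at $\mathrm{col}[e,v]$ and $\mathrm{col}[e,-w,v]$, respectively. By (6) and $2\|HD_a\|=\epsilon\gamma_0$,
$$
\dot W\le-\epsilon\|e\|\big(\|e\|-\gamma_0\|w\|\big),\qquad\quad
\dot W\le\rho\|w\|^2-\tfrac12\|\bar Ce\|^2 . \tag{7}
$$
Integrating the second inequality from $e(0)=0$ proves claim 2, because $W\ge0$.

The first inequality gives the Lyapunov gain. With $\sigma:=\epsilon/(2\lambda_{\max}(P))$ and $c:=\lambda_{\max}(P)\gamma_0^2\|w\|_\infty^2$, it also gives
$$
\dot W\le\tfrac\epsilon2\big(\gamma_0^2\|w\|^2-\|e\|^2\big)\le-\sigma(W-c). \tag{8}
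$$
Thus $\exp(\sigma t)(W-c)$ is nonincreasing, and $W(e(t))\le\exp(-\sigma(t-t_0))W(e(t_0))+c$. Dividing by $\lambda_{\min}(P)$ and taking square roots yields
$$
\|e(t)\|\le\sqrt{\kappa(P)}\,\Big(\exp\big(-\tfrac\sigma2(t-t_0)\big)\|e(t_0)\|+\gamma_0\|w\|_\infty\Big).\qquad\blacksquare
$$

**Remark 1 (Further Consequences).** For $w=0$, the last estimate gives exponential convergence of the error. Integrating the first inequality in (8) shows that $\gamma_0$, without any extra factor, bounds the $\mathcal L_2$-gain from $w$ to the whole error $e$. Both $\mathcal L_2$ bounds extend to all $w\in\mathcal L_2(0,T)$, since (7) then holds almost everywhere.

## IV. COUNTEREXAMPLE

In this section, we show that $\sqrt{\kappa(P)}$ cannot be deleted from Theorem 1, whichever optimizer is selected. We use a fault that keeps the output at zero, which is the classical obstruction to unknown input observation [9]. Take $r=1$, $\alpha=1$, $\epsilon=1/8$, and
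$$
\dot x=Ax,\qquad A=\begin{bmatrix}0&-4&32\\1&0&-3\\0&0&4\end{bmatrix},\qquad y=x_2-f. \tag{9}
$$
Thus $B,S,V,F_x,g$ vanish, $A_a=\mathrm{diag}(A,0)$, $C_a=[0\ \ 1\ \ 0\ \ {-1}]$, and $D_a=\bar C^T=\mathrm{col}[0,0,0,1]$.

**Proposition 1 (Failure of the Uncorrected Bound).** *For (9), the program attains its minimum $\rho=1/8$, and every optimizer has $\gamma_0=2$. For any observer (2), every $\gamma$ satisfying (4) has $\gamma(2.2)\ge5$. In particular, (4) fails with $\gamma(s)=\gamma_0s$.*

***Proof:*** We first determine $\gamma_0$. At a feasible point, put $b:=HD_a$. The leading blocks of (5) give $X+I/8\preceq0$ and
$$
\Phi(e,s):=e^TXe+\tfrac12(\bar Ce)^2+2s\,b^Te-\rho s^2\le0\qquad\text{for all }e,s.
$$
For $e\in\ker C_a$, we have $Me=e$ and $e^TXe+2s\,b^Te=2e^TPM(A_ae+D_as)$. The vectors $a_1:=\mathrm{col}[1,0,0,0]$ and $a_2:=\mathrm{col}[0,1,0,1]$ lie in this kernel, and satisfy $A_aa_1+D_a=a_2$ and $A_aa_2=-4a_1$. Hence
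$$
\Phi(a_1,1)=2a_1^TPa_2-\rho\le0,\qquad \Phi(a_2,0)=\tfrac12-8a_1^TPa_2\le0. \tag{10}
$$
It follows that $\rho\ge1/8$. Appendix A gives a feasible point with $\rho=1/8$.

At any optimizer, (10) therefore forces $\Phi(a_1,1)=0$. A semidefinite matrix annihilates each vector at which its quadratic form vanishes, so $Xa_1+b=0$ and $b^Ta_1=1/8$. Then $a_1^T(X+I/8)a_1=0$, and the same fact gives $b=-Xa_1=a_1/8$. Thus $\gamma_0=2$.

Next, fix $T>0$ and write $\tau:=t-T$. On $0\le t\le T$, a solution of (9) is
$$
x=\exp(4\tau)\,\mathrm{col}[7,1,1]-\mathrm{col}[2\cos2\tau,\ \sin2\tau,\ 0],\qquad f=x_2 .
$$
Its fault derivative is $w=4\exp(4\tau)-2\cos2\tau\ge-2$. For $\tau\le-\pi/4$, we have $w\le2+4\exp(-\pi)<2.2$. On $[-\pi/4,0]$, the function $w$ is convex and its endpoint values are at most $2$. Continue the fault with $w=2$ for $t>T$. Then Assumption 2 holds and $\|w\|_\infty\le2.2$.

The output vanishes on $[0,T]$, so the observer started at $z(0)=0$ returns $\hat x_a=0$ there. Hence $e=-x_a$ on $[0,T]$, with $\|e(0)\|\le10$ and $\|e(T)\|\ge x_1(T)=5$. Now (4) gives $5\le\beta(10,T)+\gamma(2.2)$. Letting $T\to\infty$ completes the proof. $\blacksquare$

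**Remark 2 (Number of Sensors).** The condition $\mathrm{rank}\,F_y<m$ discussed in [1, Remark 1] does not restore the bound. Appending an identically zero output to (9) meets this condition and leaves the argument unchanged.

**Proposition 2 (Sharpness of the Correction).** *There is a constant $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and $c<\sqrt\kappa$, some system (1) satisfying Assumption 1 has an optimizer with $\kappa(P)=\kappa$ and $\gamma_0=2$ for which every $\gamma$ in (4) satisfies $\gamma(1)\ge c\gamma_0$.*

***Proof:*** See Appendix B. $\blacksquare$

## V. CONCLUSION

The guarantees for the estimator of [1] follow from inserting one vector in its design LMIs. Under Assumptions 1 and 2, the $\mathcal L_2$-gain bound holds as published, and so does the ISS constant when it is read as a Lyapunov gain. Read as a bound on trajectories, that constant is false in general. It becomes valid after multiplication by $\sqrt{\kappa(P)}$, and for large condition numbers no smaller factor depending only on $\kappa(P)$ suffices.

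## APPENDIX

### A. An Optimizer for the Counterexample

Put $\xi_1:=x_1-7x_3$ and $\xi_2:=x_2-x_3$. Along $\dot x=Ax$, we have $\dot\xi_1=-4\xi_2$, $\dot\xi_2=\xi_1$, and $\dot x_3=4x_3$. Define the symmetric matrix $\Pi$ by
$$
\begin{aligned}
x^T\Pi x&:=5(\xi_1^2+4\xi_2^2)+\xi_1\xi_2+2\xi_1x_3+\tfrac14x_3^2\\
&=(2\xi_1+\tfrac12x_3)^2+\xi_1^2+\xi_1\xi_2+20\xi_2^2 .
\end{aligned}
$$
The second line shows that $\Pi\succ0$. Differentiating the first line gives
$$
2x^T\Pi Ax=\xi_1^2-4\xi_2^2+8(\xi_1-\xi_2)x_3+2x_3^2=(x_1-3x_3)^2-4x_2^2-10x_3^2 .
$$
Choose
$$
P=\tfrac18\big(\mathrm{diag}(\Pi,0)+C_a^TC_a\big),\quad R=-\tfrac18(a_1+C_a^T),\quad Q=-\tfrac12D_a,\quad J=0,\quad\rho=\tfrac18 .
$$
Then $P\succ0$, $8H=\mathrm{diag}(\Pi,0)-a_1C_a$, $b=a_1/8$, and $X_{12}=0$. Writing an arbitrary vector of $\mathbb R^4$ as $e=\mathrm{col}[x,f]$, we obtain
$$
\begin{aligned}
8e^TXe&=2x^T\Pi Ax-2x_1(x_1-3x_3)+8f(x_2-f)\\
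&=-x_1^2-x_3^2-4f^2-4(x_2-f)^2 .
\end{aligned}
$$
This is at most $-\|e\|^2$, because $x_2^2\le2f^2+2(x_2-f)^2$. So the first LMI in (5) holds. The second holds because
$$
8\Phi(e,s)=-(x_1-s)^2-x_3^2-4(x_2-f)^2\le0 .
$$

### B. Proof of Proposition 2

Let $\kappa_0$ and $p$ be the condition number and smallest eigenvalue of the matrix $P$ in Appendix A. Adjoin to (9) the decoupled subsystem
$$
\dot\eta=\Theta(u)\eta,\qquad y'=\mathrm{col}[\eta,f'],
$$
where $\eta\in\mathbb R^2$, $f'$ is a second scalar fault, and $\Theta(u)$ is the rotation by the angle $u$. Treat $\Theta(u)\eta$ as the nonlinearity, so that $\alpha=1$. Keep $r=1$ and $\epsilon=1/8$, and group the augmented coordinates by subsystem. The new block has $A_a=0$, $C_a=I_3$, $V_a=S_a^T=[I_2\ \ 0]$, and $D_a=\bar C^T=\mathrm{col}[0,0,1]$.

Use decoupled design variables, with those of Appendix A on the first block. On the second block, for a parameter $\ell\ge1$, take
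$$
P=p\,\mathrm{diag}(\kappa,1,1),\quad
R=\begin{bmatrix}\ell&0&1/8\\0&\ell&0\\0&0&0\end{bmatrix}-P,\quad
Q=\big(\ell^2+\tfrac1{16}\big)I,\quad J=(1-\ell)V_a .
$$
On this block,
$$
X+X_{12}X_{12}^T=-\mathrm{diag}\big(\tfrac18,\tfrac18,\tfrac18+2\ell^2\big),\qquad
\tfrac12\bar C^T\bar C+8HD_aD_a^TH^T=\mathrm{diag}\big(\tfrac18,0,\tfrac12\big).
$$
By Schur complements, (5) holds with $\rho=1/8$. The lower bound (10) applies to every feasible point of the enlarged program, after padding the test vectors with zeros. Our point is therefore an optimizer. Its condition number is $\kappa$, and $\gamma_0=2$.

Take $f=0$ and $\dot f'=-1$, so that $\|w\|_\infty=1$. By (3), the estimation error $\zeta$ of $\eta$ satisfies
$$
p\,\mathrm{diag}(\kappa,1)\,\dot\zeta=\ell^2\big(\Theta(u)-I\big)\zeta-\tfrac1{16}\zeta+\mathrm{col}[\tfrac18,0].
$$
Start from $\zeta=\mathrm{col}[2,0]$, with all other errors zero. Keep $u=0$ until time $T$, so that $\zeta$ stays constant, and then switch to $u=\ell^{-3/2}$. In the time variable $\tau=\sqrt\ell\,(t-T)$, the coefficients of this equation converge, as $\ell\to\infty$, to those of
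$$
p\,\mathrm{diag}(\kappa,1)\,\frac{d\zeta}{d\tau}=\begin{bmatrix}0&-1\\1&0\end{bmatrix}\zeta .
$$
The limiting solution travels around the ellipse $\kappa\zeta_1^2+\zeta_2^2=4\kappa$ and reaches norm $2\sqrt\kappa$ in finite time. By continuous dependence on the coefficients, there is an $\ell$, independent of $T$, for which $\|e(t)\|\ge2c$ at some $t\ge T$. Then (4) gives $2c\le\beta(2,T)+\gamma(1)$. Letting $T\to\infty$ yields $\gamma(1)\ge c\gamma_0$.
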